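\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\ff}{\mathsf{f}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Signaling Based Control Policy and Exact Regret for Online Quadratic Optimization with Asymmetric Information Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study a linear quadratic Gaussian system driven by two players who see the same measurements. Only one of them knows a parameter $\theta\in\mathbb{R}^d$, such as the mean of the disturbance or a target state, and the plant is the only channel between them. We determine the optimal regret of this nonclassical problem to leading order, in every dimension and for both state and output feedback. If the players cooperate, the minimax regret over all measurable policies is $(c+o(1))\ln T$, where $c=\sum_{i=1}^d\min\{\gamma_i,\kappa\}$. The $\gamma_i$ are generalized eigenvalues that give the price of learning each direction of $\theta$. The number $\kappa$, the value of a semidefinite program, is the price of transmitting a direction through the plant. Affine policies approach $c$ under state feedback, but under output feedback they can be worse by an arbitrarily large factor. If the informed player is an adversary, a sign condition separates linear from logarithmic regret, and the logarithmic constant is the sum of the $d$ largest eigenvalues.
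\end{abstract}

\section{Introduction}

Linear quadratic Gaussian (LQG) control is well understood when the decision makers share their information, or more generally when the information structure is partially nested \cite{hochu}. Outside this class an input both moves the state and tells the other decision makers something. Witsenhausen \cite{wits} showed that affine policies can then be suboptimal. They can lose an arbitrarily large factor \cite{mitter}, and much of the later theory aims at approximation within a constant factor \cite{grover}.

Tan and Wong \cite{tanwong} proposed to measure an information asymmetry by regret. In their model a predator controls a known linear system driven by the random moves of a prey, whose statistics it does not know. Under state feedback they prove that the sample mean yields regret $O(\ln T)$ and is optimal among linear unbiased estimates. Under output feedback they assume an invertible output matrix and compare with a suboptimal controller. The player who knows the statistics is passive in their model, so it can neither signal nor deceive. They leave the game theoretic setting aside and name multi-agent systems as an open direction.

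In this paper, we give the informed player an input and compute the exact price of the asymmetry. Two examples show the type of problem.

The first example is pursuit. The position of a pursuer relative to a prey obeys
\begin{equation}\label{pursuit}
x(t+1)=x(t)+u_1(t)+u_2(t)+w(t),
\end{equation}
and only player 1 knows the drift $\theta=\E[w(t)]$. If player 1 is a second controller of the pursuer, it would like to cancel the drift, but this hides the drift from its partner. In Example \ref{ex1} the regret is about $120\ln T$ if player 1 uses its knowledge greedily, $40\ln T$ if it ignores its knowledge, and $10\ln T$ at best. If player 1 is the prey, it may use $u_1$ to mislead.

The second example is a private target. A leader and a follower steer the same plant, and only the leader knows where it should go. Chen and G\"und\"uz \cite{chen26} recently studied this problem under state feedback and designed a policy that uses the plant as a channel. What is missing is a matching lower bound that holds for all policies.

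Regret bounds for decentralized linear quadratic control have been obtained with explicit communication links or partially nested information \cite{asghari}, \cite{ye}. Han, Kostina and Hassibi \cite{han} showed that $\Theta(\log T)$ bits over an explicit link are necessary and sufficient for the optimal regret rate of an adaptive regulator. The capacity of an LQG plant, with one controller and a passive receiver, is studied in \cite{chen25}, \cite{rips} and their references. Capacity does not determine the regret here, because the receiver also acts, its errors are costly, and the plant reveals part of $\theta$ unaided. On the adversarial side, logarithmic error terms are known in repeated games with one-sided information \cite{aumann}, \cite{zamir}, and linear quadratic games with private types are treated in \cite{ghimire}, \cite{milzman}.

Our main result, Theorem \ref{thm1}, is that the minimax regret of the cooperative problem is
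\[
\Big(\sum_{i=1}^d\min\{\gamma_i,\kappa\}+o(1)\Big)\ln T .
\]
Each direction of $\theta$ is either learned from the closed loop, at price $\gamma_i$, or transmitted digit by digit, at price $\kappa$. No measurable policy does better. Theorem \ref{thm2} shows that this optimum can be far below that of affine policies, so the formula solves, to leading order, a class of problems in which Witsenhausen's phenomenon occurs. Theorem \ref{thm3} gives the exact constant against an informed adversary. We are not aware of an earlier determination of either constant.

The proofs use several known ideas. The count of $\frac d2\ln T$ nats follows Rissanen \cite{rissanen}, and the storage function is the required supply of Willems \cite{willems}. Inequality (\ref{bal1}) is a low-power analogue of the Riccati relaxation in \cite{rips}. Our policies use pulse position signaling \cite{verdu}, a rarely needed correction phase in the spirit of \cite{barron}, and linear feedback coding \cite{sk}. The key new step is (\ref{bal3}), which shows that under any policy each direction can be used at its learning price for only one parameter's worth of information.

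Section II treats cooperating players and Section III an adversary. Section IV works out the two examples, and Section V concludes. The proofs are in the appendices.

{\em Notation}: A prime denotes transposition, $\|\cdot\|$ the Euclidean norm, and $(a,b)$ the column vector that stacks $a$ and $b$. Symmetric matrices are compared in the semidefinite order. A matrix is stable if its spectral radius is below one. For a random vector, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the parameter $\theta$.

\section{Cooperative Control with Learning}

\subsection{Problem Formulation}

The plant and the measurement are
\begin{equation}\label{sys}
x(t+1)=Ax(t)+B_1u_1(t)+B_2u_2(t)+w(t),\qquad y(t)=Cx(t)+v(t),
\end{equation}
with $x(t)\in\mathbb{R}^n$ and $u_i(t)\in\mathbb{R}^{n_i}$. Put $u=(u_1,u_2)$ and $B=[B_1~B_2]$. Subscripts $1$ and $2$ also denote the corresponding blocks of other matrices. The vectors
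\[
x(0)\sim\mathcal N(0,\Pi),\qquad w(t)\sim\mathcal N(F\theta,W),\qquad v(t)\sim\mathcal N(0,V)
\]
are independent. The parameter $\theta$ lies in a compact set $\Theta\subset\mathbb{R}^d$ with nonempty interior. Both players know $\Theta$ and all the matrices. We use Gaussian noise because a finite alphabet, as in \cite{tanwong}, would let an observed state carry messages without error at negligible cost.

A policy $\pi=(\pi_1,\pi_2)$ consists of Borel maps
\[
u_1(t)=\pi_1(t,\theta,\omega,y(0),\dots,y(t)),\qquad u_2(t)=\pi_2(t,\omega,y(0),\dots,y(t)),
\]
where $\omega$ is an independent random seed. Thus player 2 sees neither $\theta$ nor $u_1$. A policy is {\em affine} if these maps do not use $\omega$ and are affine in $\theta$ and the measurements. Their coefficients may depend on $t$ and on the horizon.

The index function is
\begin{equation}\label{index}
J_T(\pi,\theta)=\sum_{t=0}^T\E\big[x(t)'Qx(t)+2x(t)'D\theta+u(t)'Ru(t)\big]+\E\,\Phi_\theta(x(T+1)).
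\end{equation}
An unknown noise mean corresponds to $F=I$, $D=0$, and a private target to $F=0$, $D=-Q$. In this section $Q\ge0$ and $R>0$. We make two standard hypotheses.

{\em H1) The equation $P=Q+A'PA-K'\Upsilon K$, with $\Upsilon=R+B'PB$ invertible and $K=-\Upsilon^{-1}B'PA$, has a symmetric solution for which $A+BK$ is stable.

H2) The matrix $\Pi$ solves $\Pi=A(\Pi-N\Sigma N')A'+W$, with $\Sigma=C\Pi C'+V>0$ and $N=\Pi C'\Sigma^{-1}$, and $(I-NC)A$ is stable.}

In this section $P\geq0$ and $\Upsilon>0$. {\em State feedback} is the case $C=I$, $V=0$, $\Pi=W>0$, in which $N=I$. Define $L$, $G$ and the terminal cost by
\[
L=D+(A+BK)'(PF+L),\qquad G=-\Upsilon^{-1}B'(PF+L),\qquad \Phi_\theta(x)=x'Px+2x'L\theta .
\]
Other terminal costs are covered by Remark \ref{remterm}. The Kalman filter that knows $\theta$ and both inputs is
\begin{equation}\label{kf}
\hat x(t+1)=(I-NC)\big(A\hat x(t)+Bu(t)+F\theta\big)+Ny(t+1),\qquad \hat x(0)=Ny(0).
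\end{equation}
Its normalized innovation
\[
\nu(t+1)=\Sigma^{-1/2}\big(y(t+1)-C(A\hat x(t)+Bu(t)+F\theta)\big)
\]
does not depend on the policy or on $\theta$. It is standard Gaussian and independent of $\omega,y(0),\dots,y(t)$.

Let $u^*(t)=K\hat x(t)+G\theta$, and let $J_T^*(\theta)$ be the value of (\ref{index}) when $u=u^*$. The regret and the minimax regret are
\[
Reg_T(\pi,\theta)=J_T(\pi,\theta)-J_T^*(\theta),\qquad \mathcal R_T=\inf_\pi\sup_{\theta\in\Theta}Reg_T(\pi,\theta).
\]
Inputs that are not square integrable are assigned infinite regret.

\subsection{Preparatory Results}

The first result is the usual completion of squares; compare \cite[Proposition 1]{tanwong}.

\begin{proposition}\label{prop1}
For square integrable inputs,
\[
Reg_T(\pi,\theta)=\sum_{t=0}^T\E\big[(u(t)-u^*(t))'\Upsilon(u(t)-u^*(t))\big].
\]
\end{proposition}

\textbf{Proof.} See Appendix \ref{appA}. \hfill$\Box$

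Hence $J_T^*(\theta)$ is the optimal cost when both players know $\theta$.

Let $\zeta=(\xi,s,e)\in\mathbb{R}^{n+n_1+d}$ stand for the errors of player 2 about $\hat x$, $u_1$ and $\theta$. Define three linear maps and a bilinear form:
\begin{align}
\ff\zeta&=(I-NC)(A\xi+B_1s+Fe), & \mm\zeta&=\Sigma^{-1/2}C(A\xi+B_1s+Fe),\nonumber\\
\rr\zeta&=(s,0)-K\xi-Ge, & q(\zeta,\tilde\zeta)&=(\rr\zeta)'\Upsilon\,\rr\tilde\zeta .\label{maps}
\end{align}
Here $\ff\zeta$ is the next filter error, $\mm\zeta$ is the signal that player 2 sees, and $q(\zeta)=q(\zeta,\zeta)$ is the one-step regret. The {\em steady errors} and the {\em invisible} steady errors are
\[
\cS=\{\zeta:\ff\zeta=\xi\},\qquad \cK=\{\zeta\in\cS:\mm\zeta=0\}.
\]
By H2), each pair $(s,e)$ determines exactly one element of $\cS$, so $\dim\cS=n_1+d$. The next hypothesis discards directions of $\theta$ that player 2 neither sees nor needs. It costs no generality, by Remark \ref{remH3}.

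{\em H3) If $\zeta\in\cK$ and $\rr\zeta=0$, then $\zeta=0$.}

When $\Upsilon>0$, H3) says that $q$ is positive definite on $\cK$.

\begin{lemma}\label{lem1}
Suppose $q$ is positive definite or negative definite on $\cK$, and let $\bar d=\dim\mm\cS$. There are $\psi_1,\dots,\psi_{\bar d}\in\cS$ and numbers $\gamma_1\le\dots\le\gamma_{\bar d}$ such that the $\mm\psi_i$ are orthonormal and
\begin{equation}\label{eig}
q(\psi_i,\zeta)=\gamma_i(\mm\psi_i)'\mm\zeta\qquad\text{for all }\zeta\in\cS .
\end{equation}
\end{lemma}

\textbf{Proof.} The space $\cS$ is the direct sum of $\cK$ and its $q$-orthogonal complement in $\cS$. On that complement $(\mm\zeta)'\mm\tilde\zeta$ is an inner product. Diagonalize $q$ in an orthonormal basis for it. \hfill$\Box$

The $\gamma_i$ are the finite generalized eigenvalues of $q(\zeta)$ relative to $\|\mm\zeta\|^2$ on $\cS$. In this section we put $\gamma_i=\infty$ for $i>\bar d$.

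A {\em pulse} is a finite sequence $\zeta^i=(\xi^i,s^i,0)$, $0\le i<p$, with $\xi^0=0$ and $\xi^{i+1}=\ff\zeta^i$. Its end state $\xi^p$ is unconstrained. Define
\begin{equation}\label{kappa}
\kappa=\inf\frac{\sum_{i<p}q(\zeta^i)}{\sum_{i<p}\|\mm\zeta^i\|^2},
\end{equation}
where the infimum is over pulses of all lengths with nonzero denominator. It is finite unless $u_1$ has no effect on $y$. Under state feedback $\ff=0$, and $1/\kappa$ is the largest eigenvalue of $W^{-1}B_1\Upsilon_{11}^{-1}B_1'$.

\begin{lemma}\label{lem2}
Let $\zeta=(\xi,s,0)$ be a square integrable random vector with $\E[\xi\xi']\le\E[\ff\zeta(\ff\zeta)']$.
\begin{enumerate}
\item[(a)] $\E q(\zeta)\ge\kappa_0\,\E\|\mm\zeta\|^2$ for every finite $\kappa_0\in[0,\kappa]$.
\item[(b)] If $\rr\zeta=0$ and $\mm\zeta=0$ almost surely, then $\zeta=0$ almost surely.
\end{enumerate}
\end{lemma}

\textbf{Proof.} See Appendix \ref{appB}, which also expresses $\kappa$ as a semidefinite program. \hfill$\Box$

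\subsection{Signaling Based Control Policy and Regret Analysis}

Define
\begin{equation}\label{const}
c=\sum_{i=1}^d\min\{\gamma_i,\kappa\}\in[0,\infty].
\end{equation}
We first describe a policy for the case $c<\infty$. Let $j$ be the number of $i\le d$ with $\gamma_i<\kappa$, and let $k=d-j$. Put
\[
\Psi=[\psi_1\cdots\psi_j],\qquad M=\mm\Psi,\qquad \Gamma=diag\{\gamma_1\cdots\gamma_j\},
\]
and let $\Psi_\xi,\Psi_s,\Psi_e$ be the row blocks of $\Psi$. Then $M'M=I$ and $q(\Psi\alpha)=\alpha'\Gamma\alpha$. The block $\Psi_e$ is injective, since a nonzero $\Psi\alpha$ with $\Psi_e\alpha=0$ would violate Lemma \ref{lem2}(a). We can therefore choose $\theta_0$ and $\Xi\in\mathbb{R}^{d\times k}$ so that each $\theta\in\Theta$ has a unique representation
\[
\theta=\theta_0+\Psi_ea+\Xi b,\qquad a\in\mathbb{R}^j,\quad b\in[0,1)^k .
\]
The part $a$ will be learned and the part $b$ will be transmitted.

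{\em Control.} Player 2 keeps estimates $\bar a(t)$ and $\bar b(t)$, initially zero, and a filter state with $\bar x(0)=Ny(0)$. Player 1 can reproduce all of them. With $\bar\theta=\theta_0+\Psi_e\bar a+\Xi\bar b$ and $\bar u=K\bar x+G\bar\theta$, the players use
\begin{align}
u_1(t)&=\bar u_1(t)+\Psi_s(a-\bar a(t))+\sigma(t),\qquad u_2(t)=\bar u_2(t),\label{pol1}\\
z(t)&=\Sigma^{-1/2}\big(y(t+1)-C(A\bar x(t)+B\bar u(t)+F\bar\theta(t))\big),\label{pol2}\\
\bar x(t+1)&=A\bar x(t)+B\bar u(t)+F\bar\theta(t)+N\Sigma^{1/2}z(t)+\Psi_\xi(\bar a(t+1)-\bar a(t))+\Delta(t).\label{pol3}
\end{align}
Player 1 chooses the signal $\sigma$, and player 2 chooses the correction $\Delta$. Put
\[
\alpha=a-\bar a,\qquad \eta=\hat x-\bar x-\Psi_\xi\alpha,\qquad \chi=(\eta,\sigma,\Xi(b-\bar b)).
\]
Then $(\hat x-\bar x,u_1-\bar u_1,\theta-\bar\theta)=\Psi\alpha+\chi$. Subtracting (\ref{pol3}) from (\ref{kf}) and using $\ff\Psi=\Psi_\xi$, we obtain
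\begin{equation}\label{err}
\begin{aligned}
u(t)-u^*(t)&=\rr(\Psi\alpha(t)+\chi(t)),\\
z(t)&=M\alpha(t)+\mm\chi(t)+\nu(t+1),\\
\eta(t+1)&=\ff\chi(t)-\Delta(t).
\end{aligned}
\end{equation}

{\em Learning.} For $t\geq1$, the estimate $\bar a(t)$ is
\begin{equation}\label{avg}
\frac1t\sum_{i<t}\big(\bar a(i)+M'z(i)\big),
\end{equation}
clipped coordinatewise to a fixed box that contains all possible values of $a$.

{\em Transmission.} If $k=0$, take $\sigma=0$ and $\Delta=0$. Otherwise fix $\varepsilon>0$ and a pulse with
\[
\sum_{i<p}\|\mm\zeta^i\|^2=1,\qquad \sum_{i<p}q(\zeta^i)\le\kappa+\varepsilon .
\]
A {\em slot} with amplitude $h$ and threshold $g$ has $p$ active steps $t_0,\dots,t_0+p-1$, followed by idle steps. Player 1 may {\em send} in the slot, by setting $\sigma(t_0+i)=hs^i$. The slot {\em fires} if
\begin{equation}\label{test}
\sum_{i<p}(\mm\zeta^i)'z(t_0+i)>g,
\end{equation}
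and then player 2 sets $\Delta(t_0+p-1)=h\xi^p$. In all other cases $\sigma$ and $\Delta$ are zero.

Stage $\ell\ge\ell_0$ begins at time $4^{\ell^2}$, and each of its slots has $\ell$ idle steps. At that time player 2 stores $(\ell+2)^2$ binary digits for each coordinate of $b$. At the first stage they are all zero. A stage has two phases.

{\em Phase 1}: The next $2\ell+5$ digits of the $k$ coordinates form a word of $k_\ell=k(2\ell+5)$ bits. There is one slot for each of the $2^{k_\ell}$ words, with $g=\sqrt{2k_\ell\ln2}+\ell^{1/4}$ and $h=g+\ell^{1/4}$. Player 1 sends in the slot of the true word. Player 2 appends the word of the first slot that fires, or zeros if none fires.

{\em Phase 2}: There is one slot for each of the $k(\ell+3)^2$ stored digits, with $g=\ell^2$ and $h=2\ell^2$. Player 1 sends exactly in the slots whose digit is wrong. Player 2 flips the digits whose slots fire, and at the end of the phase sets $\bar b$ to the stored value.

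The two phases take $e^{O(\ell)}$ steps, so they end before the next stage if $\ell_0$ is large. The policy is deterministic and does not depend on $T$.

\begin{theorem}\label{thm1}
Under hypotheses H1)--H3),
\[
\lim_{T\to\infty}\frac{\mathcal R_T}{\ln T}=c=\sum_{i=1}^d\min\{\gamma_i,\kappa\}.
\]
More precisely, the following hold.
\begin{enumerate}
\item[(a)] For any policies $\pi^T$ and any prior on $\Theta$ with bounded density, the prior mean of $Reg_T(\pi^T,\theta)/\ln T$ has limit inferior at least $c$. Moreover, $\limsup_TReg_T(\pi^T,\theta)/\ln T\ge c$ for Lebesgue almost every $\theta\in\Theta$.
\item[(b)] If $c<\infty$, the policy above satisfies $\sup_\theta Reg_T(\pi,\theta)\le(c+k\varepsilon+o(1))\ln T$.
\end{enumerate}
\end{theorem}

\textbf{Proof.} See Appendices \ref{appC} and \ref{appD}. \hfill$\Box$

Once player 2 has detected a pulse and corrected its filter, the pulse causes no further regret. This is why the end state in (\ref{kappa}) is free. A weak Gaussian signal is never resolved in this way, so its later effects must be paid for. The difference can be large.

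\begin{theorem}\label{thm2}
\begin{enumerate}
\item[(a)] Under state feedback, H1), H3) and $c<\infty$, for each $\varepsilon>0$ some affine policy has regret at most $(c+\varepsilon)\ln T+O(1)$.
\item[(b)] For each $\varepsilon\in(0,\frac12]$ there is a system with $n=3$ and $d=1$ that satisfies H1)--H3) and has $0<c\le2\varepsilon$, while
\[
\inf_{\pi\ \mathrm{affine}}\ \sup_{\theta\in\Theta}Reg_T(\pi,\theta)\ge\frac{\ln T}{4\ln(1+1/\varepsilon)}-O(1).
\]
\end{enumerate}
\end{theorem}

\textbf{Proof.} See Appendix \ref{appE}. \hfill$\Box$

\begin{remark}
Take state feedback, $F=I$, $D=0$ and no informed input. Then $\kappa=\infty$ and $c=\Tr(G'\Upsilon GW)$. The matrix $G'\Upsilon G$ is the stationary version of $\mathcal D_T(t)$ in \cite[Theorem 2]{tanwong}. For Gaussian noise, the sample mean policy of that paper is therefore optimal to leading order among all policies.
\end{remark}

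\begin{remark}\label{remH3}
If H3) fails, let $\cS_0=\{\zeta\in\cK:\rr\zeta=0\}$. By Lemma \ref{lem2}(b), the map $\zeta\mapsto e$ is injective on $\cS_0$. Let $\mathcal U$ be a complement of its image. With the parameter restricted to $\mathcal U$, H3) holds, and the resulting constant is that of the original problem. Indeed, the lower bound applies to a slice of $\Theta$ parallel to $\mathcal U$. For the upper bound, player 1 writes $\theta=\tilde\theta+e_0$ with $\tilde\theta\in\mathcal U$ and $(\xi_0,s_0,e_0)\in\cS_0$, runs the policy for $\tilde\theta$, and adds $s_0$ to its input. Then (\ref{err}) holds with $\eta-\xi_0$ in place of $\eta$.
\end{remark}

\begin{remark}\label{remterm}
Suppose $(A,Q^{1/2})$ is detectable, and let $\tilde J_T$ be the index with a terminal cost $x'\tilde Px$, $\tilde P\ge0$. The limit in Theorem \ref{thm1} is the same for $\tilde J_T$. To see this, fix $\delta>0$. The Riccati iteration converges to $P$, so for some $l$ the optimal $l$-step cost with full information is at least $\Phi_\theta(x)-\delta\|x\|^2-O(1)$. Since $A+BK$ is stable, $\E\|x(t+1)\|^2\le\beta(1+Reg_t)$ for a constant $\beta$. Hence
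\[
(1-\beta\delta)Reg_{T-l}-O(1)\le\tilde J_T-J_T^*\le Reg_T+O(1+\E\|x(T+1)\|^2).
\]
Thus the optimum with known $\theta$ changes by $O(1)$, and the lower bound carries over. So does the upper bound, since the estimates in Appendix \ref{appD} give $\E\|x(T+1)\|^2=O(\sqrt{\ln T})$ for our policy.
\end{remark}

\section{Adversarial Control with Learning}

\subsection{Problem Formulation}

Now player 1 maximizes (\ref{index}), and $R$ is indefinite. We keep H1), H2) and the definitions (\ref{kf}) and (\ref{maps}). Proposition \ref{prop1}, Lemma \ref{lem1} and (\ref{err}) do not use the sign of $\Upsilon$ and remain valid. So that all expectations exist, each $u_i(t)$ must be bounded by a polynomial in $\|y(0)\|,\dots,\|y(t)\|$, uniformly in $\theta$ and $\omega$. We assume that concealed deviations do not pay when $\theta$ is public.

{\em H4) $\Upsilon_{22}>0$, and there is $\delta>0$ such that every pulse satisfies $\sum_iq(\zeta^i)\le-\delta\sum_i\|s^i\|^2$.}

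Pulses of length one give $\Upsilon_{11}<0$. By Proposition \ref{prop1}, $J_T^*(\theta)$ is then the value of the game in which $\theta$ and the past inputs are public. Under state feedback, H4) is just the usual saddle point condition $\Upsilon_{11}<0$, $\Upsilon_{22}>0$. The value of the private information is
\[
\mathcal R_T^{adv}=\inf_{\pi_2}\ \sup_{\theta\in\Theta,\ \pi_1}Reg_T(\pi,\theta).
\]

\subsection{Learning Based Control Policy and Regret Analysis}

\begin{theorem}\label{thm3}
Assume H1), H2) and H4).
\begin{enumerate}
\item[(a)] If $q$ is negative definite on $\cK$, then $\bar d\ge d$, the $d$ largest eigenvalues in Lemma \ref{lem1} are nonnegative, and
\[
\mathcal R_T^{adv}=(\gamma_{\bar d-d+1}+\dots+\gamma_{\bar d})\ln T+O(1).
\]
Player 2 attains this with (\ref{pol1})--(\ref{pol3}), where $\Psi=[\psi_{\bar d-d+1}\cdots\psi_{\bar d}]$, $k=0$, $\Delta=0$ and
\begin{equation}\label{advest}
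\bar a(t+1)=\bar a(t)+\frac{M'z(t)}{t+\tau_0}
\end{equation}
for a large constant $\tau_0$.
\item[(b)] If $q(\zeta)>0$ for some $\zeta\in\cK$, then $\liminf_T\mathcal R_T^{adv}/T>0$.
\end{enumerate}
\end{theorem}

\textbf{Proof.} See Appendix \ref{appF}. \hfill$\Box$

The next result concerns the setting closest to \cite{tanwong}, where the state is observed and only the noise mean is private. There a strategic prey cannot force more than logarithmic regret.

\begin{proposition}\label{prop2}
Assume state feedback, H1), H3), H4), $D=0$, $Q>0$ and $R=diag\{-R_1~R_2\}$ with $R_2>0$. Then $q$ is negative definite on $\cK$.
\end{proposition}

\textbf{Proof.} See Appendix \ref{appG}. \hfill$\Box$

\section{Illustrative Examples}

Both examples use the plant (\ref{pursuit}) in the plane, with state feedback, $Q=I$ and $W=diag\{1~9\}$. The input cost is $4\|u_1\|^2+4\|u_2\|^2$ for cooperating players and $-4\|u_1\|^2+\frac43\|u_2\|^2$ against an adversary. In both cases $P=2I$ and $A+BK=\frac12I$.

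\begin{example}\label{ex1}
Let the drift be private, so that $F=I$, $D=0$ and $\mm\zeta=W^{-1/2}(s+e)$ on $\cS$. For cooperating players $G_1=G_2=-\frac12I$, and on $\cS$
\[
q(\zeta)=2\|s\|^2+4\|s+e\|^2 .
\]
Hence $(\gamma_1,\gamma_2)=(4,36)$, $\kappa=6$ and $c=10$. The quiet coordinate of the drift is learned, and the noisy coordinate is transmitted along the quiet one.

If both players use the sample mean, then $s=0$ and the constant is $4\Tr(W)=40$. If player 1 minimizes each one-step regret, then $s=-\frac23e$. Least squares then has error covariance $9W/t$, and the constant is $12\Tr(W)=120$.

Against an adversary, $q(\zeta)=-6\|s\|^2+4\|s+e\|^2$ on $\cS$, and Theorem \ref{thm3}(a) gives $40\ln T+O(1)$. The eigenvectors have $s=0$, so the prey secures this amount by acting as if it knew only what the pursuer knows.
\end{example}

\begin{example}
Let the target be private, so that $F=0$, $D=-I$ and $\mm\zeta=W^{-1/2}s$ on $\cS$. For cooperating players, $q(\zeta)=2\|s\|^2+\|e-2s\|^2$ on $\cS$. Hence $(\gamma_1,\gamma_2)=(2,18)$, $\kappa=6$ and $c=8$. Against an adversary, $(0,0,e)$ is invisible and has $q=\|e\|^2$, so the regret is linear.
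\end{example}

\section{Conclusions}

We have found the leading term of the optimal regret when one of two players in an LQG system knows the noise mean or the target. For cooperating players, each direction of the parameter costs the smaller of a learning price and a transmission price, and nonlinear signaling can be necessary. Against an adversary the same eigenvalue problem gives the constant.

The results assume a common measurement, known system matrices and covariances, and one-sided private information. Theorem \ref{thm3} also leaves open the boundary case in which $q$ is negative semidefinite but not definite on $\cK$. The most natural next problems are private information on both sides and an informed player who knows the dynamics.

\appendices

\section{Proof of Proposition \ref{prop1}}\label{appA}

\textbf{Proof.} Expanding and using the equations for $P$, $L$ and $G$ gives
\begin{align}
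&x'Qx+2x'D\theta+u'Ru+\Phi_\theta(Ax+Bu+F\theta)-\Phi_\theta(x)\nonumber\\
&\qquad=(u-Kx-G\theta)'\Upsilon(u-Kx-G\theta)+\rho(\theta),\label{bell}
\end{align}
where $\rho$ is a quadratic form in $\theta$ alone. Take expectations along (\ref{sys}) and sum over $t$. The process noise adds $\Tr(PW)$ at each step. The filter error $x(t)-\hat x(t)$ has mean zero, does not depend on the policy, and is independent of $u(t)$ and $\hat x(t)$. Replacing $x(t)$ by $\hat x(t)$ on the right of (\ref{bell}) therefore changes the sum by a constant. Taking $u=u^*$ shows that the constants add up to $J_T^*(\theta)$. \hfill$\Box$

\section{Proof of Lemma \ref{lem2}}\label{appB}

\textbf{Proof.} We use twice the following fact. If $X\geq0$ and $X\le\tilde AX\tilde A'$ with $\tilde A$ stable, then iteration gives $X=0$.

(a) Let $\mathcal X$ be the subspace of end states of pulses. It is invariant under $(I-NC)A$ and contains the range of $(I-NC)B_1$. Applying the fact on the quotient $\mathbb{R}^n/\mathcal X$ shows that $\xi\in\mathcal X$ almost surely.

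For $\xi\in\mathcal X$, let $U(\xi)$ be the infimum of $\sum_i(q(\zeta^i)-\kappa_0\|\mm\zeta^i\|^2)$ over the pulses that end at $\xi$. Pulses padded with initial zeros form a vector space. On it this sum is a nonnegative quadratic form, and the end state is a linear map. Hence $U$, an infimum over the fibers of that map, is a nonnegative quadratic form on $\mathcal X$. Extending a pulse by one step gives
\begin{equation}\label{diss}
U(\ff\zeta)-U(\xi)\le q(\zeta)-\kappa_0\|\mm\zeta\|^2,\qquad \zeta=(\xi,s,0),\quad\xi\in\mathcal X .
\end{equation}
By the hypothesis, the left side has nonnegative expectation. This proves (a).

Conversely, if some quadratic form $U\ge0$ satisfies (\ref{diss}), summing along a pulse gives $\kappa_0\le\kappa$. So $\kappa$ is the supremum of $\kappa_0$ subject to the linear matrix inequalities $U\ge0$ and (\ref{diss}).

(b) From $\mm\zeta=0$ we get $\ff\zeta=A\xi+B_1s$, and from $\rr\zeta=0$ we get $B_1s=BK\xi$. Thus $\ff\zeta=(A+BK)\xi$. The fact gives $\xi=0$, and then $s=K_1\xi=0$. \hfill$\Box$

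\section{Proof of Theorem \ref{thm1}(a)}\label{appC}

\textbf{Proof.} Draw $\theta$ from the prior and include it in all expectations. We may assume $\kappa>0$, since otherwise $c=0$. Suppose that the mean regret is at most $c_0\ln T$ along a sequence of horizons, with $c_0<\infty$. It suffices to show, for each finite $\kappa_0\in(0,\kappa]$, that
\begin{equation}\label{goal}
c_0\ge\sum_{i=1}^d\min\{\gamma_i,\kappa_0\}.
\end{equation}
Sums over $t$ run over $0\le t<T$. By Proposition \ref{prop1}, (\ref{kf}) and induction, all variables below are square integrable.

{\em Step 1: The errors of player 2.} Let $\cF_t$ be generated by $\omega,y(0),\dots,y(t)$, and put
\begin{equation}\label{zeta}
\zeta(t)=(\xi(t),s(t),e(t))=(\hat x(t),u_1(t),\theta)-\E[(\hat x(t),u_1(t),\theta)\mid\cF_t].
\end{equation}
Since $u_2(t)$ is $\cF_t$-measurable,
\begin{equation}\label{split}
u(t)-u^*(t)=\rr\zeta(t)+\E[u(t)-u^*(t)\mid\cF_t].
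\end{equation}
The two terms are orthogonal, so Proposition \ref{prop1} gives
\begin{equation}\label{budget}
\sum_t\E q(\zeta(t))\le c_0\ln T .
\end{equation}
The field $\cF_{t+1}$ is generated by $\cF_t$ and $z(t)=\mm\zeta(t)+\nu(t+1)$. Put
\[
\delta_\xi(t)=\E[\ff\zeta(t)\mid\cF_{t+1}],\qquad \delta_e(t)=\E[e(t)\mid\cF_{t+1}].
\]
By (\ref{kf}),
\[
\xi(0)=0,\qquad \xi(t+1)=\ff\zeta(t)-\delta_\xi(t),\qquad e(t+1)=e(t)-\delta_e(t).
\]
Both $\xi(t+1)$ and $e(t+1)$ are orthogonal to every $\cF_{t+1}$-measurable variable. In particular $\E\|e(t)\|^2$ is nonincreasing, and $\sum_t\E\|\delta_e(t)\|^2\le\E\|e(0)\|^2=O(1)$.

{\em Step 2: Three constraints on every policy.} Let
\[
\Lambda=\ln T+\sum_t\E\|\zeta(t)\|^2 .
\]
First, orthogonality gives $\E[\xi(t+1)\xi(t+1)']\le\E[\ff\zeta(t)(\ff\zeta(t))']$. With $\xi(0)=0$, this yields
\begin{equation}\label{bal1}
\sum_t\E[\xi(t)\xi(t)']\le\sum_t\E[\ff\zeta(t)(\ff\zeta(t))'].
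\end{equation}
Second, $\E[\ff\zeta(t)e(t)']=\E[\xi(t+1)e(t+1)']+\E[\ff\zeta(t)\delta_e(t)']$. Telescoping and the Cauchy--Schwarz inequality give
\begin{equation}\label{bal2}
\sum_t\E[(\ff\zeta(t)-\xi(t))e(t)']=\E[\xi(T)e(T)']+\sum_t\E[\ff\zeta(t)\delta_e(t)']=O(\sqrt\Lambda),
\end{equation}
where we used $\E\|\xi(T)\|^2\le\E\|\ff\zeta(T-1)\|^2=O(\Lambda)$.

Third, fix a vector $a$ and a unit vector $b$. Since $\nu(t+1)$ is independent of $e(t)$, and $z(t)$ is $\cF_{t+1}$-measurable,
\[
\E[a'e(t)\,b'\mm\zeta(t)]=\E[a'e(t)\,b'z(t)]=\E[a'\delta_e(t)\,b'z(t)].
\]
We have $\E(a'\delta_e(t))^2=\E(a'e(t))^2-\E(a'e(t+1))^2$. Summation by parts gives
\[
\sum_t(t+\sqrt\Lambda)\,\E(a'\delta_e(t))^2\le\sum_t\E(a'e(t))^2+O(\sqrt\Lambda).
\]
Also $\E(b'z(t))^2=1+\E(b'\mm\zeta(t))^2$, so
\[
\sum_t\frac{\E(b'z(t))^2}{t+\sqrt\Lambda}\le\ln T+O(\sqrt\Lambda).
\]
The Cauchy--Schwarz inequality with weights $t+\sqrt\Lambda$ now yields
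\begin{equation}\label{bal3}
\Big(\sum_t\E[a'e(t)\,b'\mm\zeta(t)]\Big)^2\le\Big(\sum_t\E(a'e(t))^2+O(\sqrt\Lambda)\Big)\big(\ln T+O(\sqrt\Lambda)\big).
\end{equation}

{\em Step 3: A limiting covariance.} Pass to a subsequence along which $(\ln T)/\Lambda\to\lambda\in[0,1]$ and the matrices $\Lambda^{-1}\sum_t\E[\zeta(t)\zeta(t)']$ converge. Let $\zeta=(\xi,s,e)$ be a centered Gaussian vector whose covariance is the limit. It serves only to represent this matrix. Then $\E\|\zeta\|^2=1-\lambda$. Since $\Lambda\to\infty$, relations (\ref{budget})--(\ref{bal3}) become
\begin{gather}
\E q(\zeta)\le\lambda c_0,\qquad \E[\xi\xi']\le\E[\ff\zeta(\ff\zeta)'],\qquad \E[(\ff\zeta-\xi)e']=0,\label{lim1}\\
(\E[a'e\,b'\mm\zeta])^2\le\lambda\,\E(a'e)^2 .\label{lim2}
\end{gather}
Write $\zeta=\zeta^\circ+\zeta^\perp$, where $\zeta^\circ=\E[\zeta\mid e]$. The two parts are independent, $\zeta^\circ$ is linear in $e$, and the last component of $\zeta^\perp$ is zero. The third relation in (\ref{lim1}) says that $\zeta^\circ\in\cS$. Hence $\zeta^\circ$ contributes equally to both sides of the second relation, and $\zeta^\perp$ satisfies the hypothesis of Lemma \ref{lem2}. Therefore
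\begin{equation}\label{two}
\lambda c_0\ge\E q(\zeta^\circ)+\E q(\zeta^\perp),\qquad \E q(\zeta^\perp)\ge\kappa_0\,\E\|\mm\zeta^\perp\|^2 .
\end{equation}
Let $Y$ be the covariance of $\mm\zeta^\circ$. It has rank at most $d$. Given a unit vector $b$, choose $a$ with $a'e=b'\mm\zeta^\circ$. Then (\ref{lim2}) reads $(b'Yb)^2\le\lambda\,b'Yb$. Thus
\begin{equation}\label{Y}
0\le Y\le\lambda I,\qquad \Tr(Y)\le\lambda d .
\end{equation}

{\em Step 4: $\lambda$ is positive.} Suppose $\lambda=0$. By (\ref{two}) and (\ref{Y}), both $\rr$ and $\mm$ vanish on $\zeta^\circ$ and on $\zeta^\perp$. Then $\zeta^\circ=0$ by H3), and $\zeta^\perp=0$ by Lemma \ref{lem2}(b). This contradicts $\E\|\zeta\|^2=1$.

{\em Step 5: The information count.} By Step 4, $\Lambda=O(\ln T)$. By monotonicity, $\E\|e(T)\|^2\le\Lambda/T=O((\ln T)/T)$. The prior has finite differential entropy $h(\theta)$, so the mutual information satisfies
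\[
I(\theta;\cF_T)\ge h(\theta)-\frac d2\ln\E\|e(T)\|^2-O(1)\ge\frac d2\ln T-O(\ln\ln T).
\]
On the other hand, $\cF_0$ is independent of $\theta$, and $\zeta(t)$ is determined by $\theta$ and $\cF_t$. The chain rule and the Gaussian entropy bound give
\begin{equation}\label{info}
I(\theta;\cF_T)=\sum_tI(\theta;z(t)\mid\cF_t)\le\frac12\sum_t\ln\det\big(I+\E[\mm\zeta(t)(\mm\zeta(t))']\big)\le\frac12\sum_t\E\|\mm\zeta(t)\|^2 .
\end{equation}
In the limit, $\Tr(Y)+\E\|\mm\zeta^\perp\|^2\ge\lambda d$.

{\em Step 6: Conclusion.} Put $y_i=(\mm\psi_i)'Y(\mm\psi_i)/\lambda$ for $i\le\bar d$. By (\ref{Y}), $0\le y_i\le1$ and $\sum_iy_i=\Tr(Y)/\lambda\le d$. The vector $\zeta^\circ$ is the sum of $\sum_i((\mm\psi_i)'\mm\zeta^\circ)\psi_i$ and an element of $\cK$. So (\ref{eig}) gives $\E q(\zeta^\circ)\ge\lambda\sum_i\gamma_iy_i$. By (\ref{two}) and Step 5,
\[
c_0\ge\sum_i\gamma_iy_i+\kappa_0\Big(d-\sum_iy_i\Big)\ge\kappa_0d-\sum_{i=1}^d\max\{\kappa_0-\gamma_i,0\},
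\]
which is (\ref{goal}).

Finally, suppose the statement about almost every $\theta$ fails. Then for some $c_0<c$ and $T_0$, the set of $\theta$ with $Reg_T(\pi^T,\theta)\le c_0\ln T$ for all $T\ge T_0$ has positive measure. The uniform prior on that set contradicts what we have proved. \hfill$\Box$

\section{Proof of Theorem \ref{thm1}(b)}\label{appD}

\textbf{Proof.} Call a slot {\em faulty} if it fires although player 1 did not send, or fails to fire although player 1 sent. By linearity of (\ref{err}), on each sample path $\chi=\chi_0+\chi_1+\chi_2$, with the following parts.
\begin{itemize}
\item $\chi_0$ is the response to $\eta(0)=-\Psi_\xi a$ and to $\Xi(b-\bar b(t))$, with $\sigma=0$ and $\Delta=0$.
\item $\chi_1(t_0+i)=h\zeta^i$ in the active steps of each slot in which player 1 sends, and $\chi_1=0$ at other times.
\item $\chi_2=(\eta_2,0,0)$, where $\eta_2$ evolves by the stable matrix $(I-NC)A$ and receives an impulse $\pm h\xi^p$ at time $t_0+p$ from each faulty slot.
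\end{itemize}
A slot that is not faulty leaves no impulse, because $\Delta$ cancels the end state of the pulse. If $k=0$, then $\chi=\chi_0$ decays geometrically and only Step 4 is needed.

{\em Step 1: Faults are rare.} The vectors $\alpha$ and $b-\bar b$ are bounded by deterministic constants, and by stability so is $\chi_0$. During the active steps of a slot in stage $\ell$, all earlier impulses have size $O(\ell^2)$, occurred at distinct times, and are at least $\ell-1$ steps old. So $\chi_2$ is also bounded there. By (\ref{err}), the statistic in (\ref{test}) is the sum of three terms: $h$ or $0$ according to whether player 1 sends, a standard Gaussian variable, and a term bounded by a deterministic constant $\beta$.

For large $\ell$, the expected number of faulty slots in Phase 1 is therefore at most
\begin{equation}\label{f1}
2^{k_\ell}e^{-(g-\beta)^2/2}+e^{-(h-g-\beta)^2/2}\le2e^{-(\ell^{1/4}-\beta)^2/2}=O(e^{-\sqrt\ell/3}).
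\end{equation}
In Phase 2, a fault requires the Gaussian term to be at least $\ell^2-\beta$ in absolute value. The expected number of faults is at most
\begin{equation}\label{f2}
2k(\ell+3)^2e^{-(\ell^2-\beta)^2/2}=O(e^{-\ell^4/3}).
\end{equation}

{\em Step 2: Accuracy of $\bar b$.} After a Phase 2 without faults all stored digits are correct, whatever happened before. For $4^{\ell^2}\le t<4^{(\ell+1)^2}$ and $\ell>\ell_0$, the value $\bar b(t)$ was set in stage $\ell-1$ or $\ell$. By (\ref{f2}),
\[
\|b-\bar b(t)\|_{L^2}=O\big(2^{-(\ell+2)^2}+e^{-(\ell-1)^4/6}\big)=o(t^{-1/2}).
\]
By stability,
\begin{equation}\label{chi0}
\|\chi_0(t)\|_{L^2}=o(t^{-1/2}).
\end{equation}

{\em Step 3: Cost of the pulses.} The single pulse of Phase 1 contributes at most $(\kappa+\varepsilon)h^2$ to $\sum_tq(\chi_1(t))$, where $h^2=(4\ln2+o(1))k\ell$. The stages that begin by time $T$ satisfy $\ell^2\ln4\le\ln T$. Their values of $h^2$ therefore sum to at most $(k+o(1))\ln T$.

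For $\ell>\ell_0$, player 1 sends in Phase 2 only after a fault in Phase 1 of the same stage or in Phase 2 of the previous stage. The expected contribution is $O(\ell^6e^{-\sqrt\ell/3})$, which is summable.

By stability, $\sum_t\|\chi_2(t)\|^2$ is at most a constant times the sum of $h^2$ over faulty slots. This has finite mean, by (\ref{f1}) and (\ref{f2}). Minkowski's inequality gives
\begin{equation}\label{dig}
\sum_{t\le T}\E q(\chi_1(t)+\chi_2(t))\le\big(k(\kappa+\varepsilon)+o(1)\big)\ln T .
\end{equation}
Moreover, stage $\ell$ has $e^{O(\ell)}$ slots, each of amplitude $O(\ell^2)$. Adding the norms of all pulses and impulse responses that could occur gives deterministic numbers $\phi(t)$ with
\begin{equation}\label{env}
\|\chi_1(t)+\chi_2(t)\|\le\phi(t),\qquad \sum_{i\le t}\phi(i)\le e^{O(\sqrt{\ln t})}.
\end{equation}

{\em Step 4: Cost of learning.} By (\ref{err}) and $M'M=I$, the average (\ref{avg}) equals
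\[
a+\frac1t\sum_{i<t}M'\nu(i+1)+\frac1t\sum_{i<t}M'\mm\chi(i).
\]
The second term has covariance $I/t$. The third has $L^2$ norm $o(t^{-1/2})$, by (\ref{chi0}) and (\ref{env}). Clipping does not increase the error in any coordinate, so $\E\alpha_i(t)^2\le(1+o(1))/t$. Since $\Gamma$ is diagonal, (\ref{chi0}) gives
\begin{equation}\label{ana}
\E q(\Psi\alpha(t)+\chi_0(t))\le\frac{\Tr(\Gamma)+o(1)}t .
\end{equation}
The cross term $\E q(\Psi\alpha+\chi_0,\chi_1+\chi_2)$ at time $t$ is $O(\phi(t)/\sqrt t)$, which is summable by (\ref{env}). Proposition \ref{prop1}, (\ref{err}), (\ref{dig}) and (\ref{ana}) now give
\[
Reg_T\le\big(\Tr(\Gamma)+k(\kappa+\varepsilon)+o(1)\big)\ln T=(c+k\varepsilon+o(1))\ln T,
\]
where the terms in $k$ are absent if $k=0$. \hfill$\Box$

\section{Proof of Theorem \ref{thm2}}\label{appE}

\textbf{Proof.} (a) Under state feedback $\ff=0$ and $\Psi_\xi=0$. With $\Delta=0$ we have $\bar x=\hat x=x$. If $k=0$, use (\ref{avg}) without clipping.

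Otherwise the infimum (\ref{kappa}) is attained by a pulse $\zeta^0=(0,s^0,0)$ of length one with $\|\mm\zeta^0\|=1$. Put $\vartheta=(a,b)$ and $\bar\vartheta=(\bar a,\bar b)$. Let $\iota(t)\in\mathbb{R}^d$ cycle through the last $k$ coordinate vectors and their negatives. For a gain $g>0$, take
\[
\sigma(t)=g\,s^0\,\iota(t)'(\vartheta-\bar\vartheta(t)).
\]
Then $\Psi\alpha+\chi=\Psi_t(\vartheta-\bar\vartheta)$, where $\Psi_t=[\Psi~~(0,0,\Xi)]+g\zeta^0\iota(t)'$. Player 2 observes
\[
z(t)+\mm\Psi_t\bar\vartheta(t)=\mm\Psi_t\vartheta+\nu(t+1)
\]
and, after the first period, takes $\bar\vartheta$ to be the least squares estimate. This policy is affine.

Let $J_g$ and $Q_g$ be the averages of $(\mm\Psi_t)'\mm\Psi_t$ and $(\rr\Psi_t)'\Upsilon\rr\Psi_t$ over a period. The terms linear in $g$ cancel, so
\[
J_g=J_0+\frac{g^2}k\,diag\{0~I_k\},\qquad Q_g=Q_0+\frac{\kappa g^2}k\,diag\{0~I_k\}.
\]
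The upper left blocks of $J_0\geq0$ and $Q_0$ are $I_j$ and $\Gamma$. In particular $J_g>0$. The estimate is unbiased with covariance $(tJ_g+O(1))^{-1}$, so the regret is $\Tr(Q_gJ_g^{-1})\ln T+O(1)$. As $g\to\infty$, block inversion shows that $J_g^{-1}\to diag\{I_j~0\}$ and that the lower right block of $(g^2/k)J_g^{-1}$ tends to $I_k$. Hence $\Tr(Q_gJ_g^{-1})\to\Tr(\Gamma)+k\kappa=c$.

(b) Let $x=(x_a,x_b,x_c)$, $u_2=(u_b,u_c)$ and
\begin{gather*}
x_a(t+1)=u_1(t),\qquad x_b(t+1)=x_a(t)+u_b(t),\qquad x_c(t+1)=u_c(t)+w_c(t),\\
y(t)=x_a(t)+v(t),
\end{gather*}
with $w_c(t)\sim\mathcal N(\theta,1)$ and $V=1$. The stage cost is $x_b^2+x_c^2+\varepsilon u_1^2+\varepsilon u_b^2+u_c^2$. Hypotheses H1) and H2) hold with $P=diag\{\frac\varepsilon{1+\varepsilon}~1~1\}$, $\Pi=diag\{0~0~1\}$, $\Sigma=1$ and $N=0$. Direct computation gives
\[
\mm\zeta=s,\qquad q(\zeta)=\Big(\varepsilon+\frac\varepsilon{1+\varepsilon}\Big)s^2+\frac{\xi_a^2}{1+\varepsilon}+\frac{e^2}2 .
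\]
Thus H3) holds and $\kappa=\varepsilon+\frac\varepsilon{1+\varepsilon}$. On $\cS$ we have $\xi_a=s$, so $\gamma_1=\kappa+\frac1{1+\varepsilon}$ and $c=\kappa\le2\varepsilon$.

The regret of an affine policy is a quadratic polynomial in $\theta$. Its mean under the uniform law on an interval in $\Theta$ therefore equals its mean under the Gaussian law with the same mean and the same variance $v_0$. Under that law the variables in (\ref{zeta}) and the measurements are jointly Gaussian.

Put $p_t=\E s(t)^2$ and $X=\sum_{t<T}\ln(1+p_t)$. Since $z(t)=s(t)+\nu(t+1)$, we have $\E\xi_a(t+1)^2=p_t/(1+p_t)$. The first inequality in (\ref{info}) gives $\E e(T)^2\ge v_0\exp(-X)$. By (\ref{split}), the mean regret is at least
\[
\sum_{t<T}\Big(\varepsilon p_t+\frac{p_t}{2(1+p_t)}\Big)+\frac{Tv_0}2\exp(-X).
\]
Let $\beta=1/(4\ln(1+1/\varepsilon))\le\frac14$. Each summand is at least $\beta\ln(1+p_t)$. For $p_t\le1$, this holds because its second term is at least $p_t/4$. For $1\le p_t\le1/\varepsilon$, its second term is at least $\frac14$. For $p_t\ge1/\varepsilon$, its first term suffices, because $p/\ln(1+p)$ is increasing. Finally,
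\[
\min_X\big\{\beta X+\tfrac12Tv_0\exp(-X)\big\}\ge\beta\ln T-O(1).
\]
\hfill$\Box$

\section{Proof of Theorem \ref{thm3}}\label{appF}

\textbf{Proof.} Applying H4) to long pulses with constant input gives
\begin{equation}\label{neg}
q(\zeta)<0\quad\text{for every nonzero }\zeta\in\cS\text{ with }e=0 .
\end{equation}
Assume the hypothesis of (a). The form $q$ is negative definite on the span of $\cK$ and the $\psi_i$ with $\gamma_i<0$. This span has dimension at most $n_1$, because $\Upsilon$ has $n_1$ negative eigenvalues. Since $\dim\cK+\bar d=n_1+d$, at least $d$ of the $\gamma_i$ are nonnegative.

Let $\Psi$, $M$ and $\Gamma\ge0$ correspond to the $d$ largest eigenvalues. By (\ref{neg}), $\Psi_e$ is invertible, and we write $\theta=\theta_0+\Psi_ea$ with $\theta_0$ interior to $\Theta$.

{\em Step 1: Upper bound.} Any input of player 1 has the form (\ref{pol1}) for some $\sigma(t)$. So (\ref{err}) holds with $\chi=(\eta,\sigma,0)$ and $\Delta=0$. The sequence $\chi$ is a pulse plus the free response to the bounded vector $\eta(0)$. By H4) and stability, there is $\delta_1>0$ such that on every sample path
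\begin{equation}\label{slack}
\sum_{t\le T}q(\chi(t))\le-\delta_1\sum_{t\le T}\|\chi(t)\|^2+O(1).
\end{equation}
By (\ref{eig}), the linear map $\zeta\mapsto(\rr\Psi)'\Upsilon\rr\zeta-\Gamma M'\mm\zeta$ vanishes on $\cS$. It therefore equals $H(\xi-\ff\zeta)$ for some matrix $H$.

Write $\alpha,\eta,\chi$ for the values at time $t$, and put $\eta^+=\eta(t+1)=\ff\chi$, $\mu=M'\mm\chi$ and $\tau=t+\tau_0$, where $\tau_0\ge3$. Then
\begin{equation}\label{qexp}
q(\Psi\alpha+\chi)=\alpha'\Gamma\alpha+2\alpha'\Gamma\mu+2\alpha'H(\eta-\eta^+)+q(\chi),
\end{equation}
and (\ref{advest}) gives
\[
\tau\,\alpha(t+1)=(\tau-1)\alpha-\mu-M'\nu(t+1).
\]
For a constant $\beta\ge1$, define the Lyapunov function
\[
\mathcal V(t)=\frac{(\tau-1)^2}{\tau-2}\,\alpha'\Gamma\alpha+2\alpha'H\eta+\beta\|\alpha\|^2 .
\]
Given the past up to time $t$, the first two terms of $\mathcal V(t+1)$ have means
\[
(\tau-1)\alpha'\Gamma\alpha-2\alpha'\Gamma\mu+\frac{\mu'\Gamma\mu+\Tr(\Gamma)}{\tau-1}
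\qquad\text{and}\qquad
2\alpha'H\eta^+-\frac2\tau(\alpha+\mu)'H\eta^+ .
\]
By convexity, the third has mean at most $\beta\big((1-\frac1\tau)\|\alpha\|^2+\frac1\tau\|\mu\|^2+\frac d{\tau^2}\big)$. Add (\ref{qexp}), and use $(\tau-1)^2\ge\tau(\tau-2)$ and $-2\alpha'H\eta^+\le\beta\|\alpha\|^2+\|H\eta^+\|^2$. All terms in $\alpha$ cancel or are nonpositive, which leaves
\[
\E\big[q(\Psi\alpha+\chi)+\mathcal V(t+1)-\mathcal V(t)\big]\le\E q(\chi)+\frac{\Tr(\Gamma)}{\tau-1}+\frac{\beta d}{\tau^2}+\frac{\beta_1\beta}{\tau}\,\E\|\chi\|^2 .
\]
Here $\beta_1$ does not depend on $\beta$ or $\tau_0$. Enlarging it if necessary, we also have
\[
-\mathcal V(T+1)\le\|H\eta(T+1)\|^2/\beta\le\beta_1\|\chi(T)\|^2/\beta .
\]
Choose $\beta$ with $\beta_1/\beta\le\delta_1/2$, and then $\tau_0$ with $\beta_1\beta/\tau_0\le\delta_1/2$. Summing over $t\le T$ and using (\ref{slack}) gives $Reg_T\le\Tr(\Gamma)\ln T+O(1)$, uniformly in $\theta$ and $\pi_1$.

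{\em Step 2: Lower bound.} Fix $\pi_2$. Give the coordinates of $a$ independent smooth densities with finite Fisher information $I_0$, supported in a small enough interval that $\theta\in\Theta$. Put $\alpha(t)=a-\E[a\mid\cF_t]$, and let player 1 use
\[
u_1(t)=\E[u_1^*(t)\mid\cF_t]+\Psi_s\alpha(t).
\]
Define $\Psi_t=(X_t,\Psi_s,\Psi_e)$ by $X_0=0$ and $X_{t+1}=\ff\Psi_t$. By H2), $\Psi_t\to\Psi$ geometrically. Induction in (\ref{kf}) shows that $\hat x(t)-X_ta$ is $\cF_t$-measurable. Hence the error (\ref{zeta}) is $\zeta(t)=\Psi_t\alpha(t)$. In particular $u_1-u_1^*$ is bounded, so this policy is admissible. Moreover, $\cF_t$ is generated by $\omega$, $y(0)$ and the vectors
\[
\mm\Psi_la+\nu(l+1),\qquad l<t .
\]
The Fisher information of these data about each $a_i$ is $t+O(1)$.

The van Trees inequality \cite{gill} states that, for such a prior and data with Fisher information $I_1$, every estimator has mean square error at least $1/(I_0+I_1)$. Applying it conditionally on the other coordinates gives $\E\alpha_i(t)^2\ge1/(t+O(1))$.

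In (\ref{split}), the first block of the conditional mean is now zero. Since $\Upsilon_{22}>0$, the mean regret is at least
\[
\sum_{t\le T}\E q(\Psi_t\alpha(t))\ge\sum_{t\le T}\E[\alpha(t)'\Gamma\alpha(t)]-O(1)\ge\Tr(\Gamma)\ln T-O(1).
\]
The constants do not depend on $\pi_2$. This proves (a).

{\em Step 3: Part (b).} Let $\psi\in\cK$ have $q(\psi)>0$. Its last component is nonzero by (\ref{neg}). Repeat Step 2 with the single column $\Psi=\psi$ and a scalar $a$. Now $\mm\Psi_t\to0$ geometrically, so the Fisher information stays bounded and $\E\alpha(t)^2$ stays above a positive constant. The mean regret is at least $q(\psi)\sum_{t\le T}\E\alpha(t)^2-O(1)$, which grows linearly. \hfill$\Box$

\section{Proof of Proposition \ref{prop2}}\label{appG}

\textbf{Proof.} At any equilibrium $x=Ax+Bu+Fe$, identity (\ref{bell}) with $\theta=e$ gives
\begin{equation}\label{equil}
x'Qx+u_2'R_2u_2-u_1'R_1u_1=(u-Kx-Ge)'\Upsilon(u-Kx-Ge)+\rho(e).
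\end{equation}
The matrix $I-A-B_2K_2$ is invertible. Otherwise a nonzero null vector $x$, with $u=(0,K_2x)$ and $e=0$, would make the left side of (\ref{equil}) positive and the right side nonpositive.

Let $\zeta=(0,s,e)\in\cK$, so that $B_1s+Fe=0$. Then $x=0$, $u=(s,0)$ is an equilibrium, and (\ref{equil}) gives $-s'R_1s=q(\zeta)+\rho(e)$. By invertibility there is also an equilibrium $x$ with $u_1=s$ and $u_2=K_2x+G_2e$. Put $\tilde s=s-K_1x-G_1e$. Subtracting the two instances of (\ref{equil}) yields
\[
q(\zeta)=\tilde s'\Upsilon_{11}\tilde s-x'Qx-u_2'R_2u_2\le0 .
\]
Equality forces $x=0$, $u_2=0$ and $\tilde s=0$. Then $\rr\zeta=0$, and $\zeta=0$ by H3). \hfill$\Box$

\end{document}
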